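# The Number of Adaptive Inner Products Needed for Null Space Classification of Well-Separated Gaussian Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Principal components null space analysis (PCNSA) assigns a query to one of $K$ classes by projecting it on an $M$-dimensional approximate null space of each class. This takes up to $MK$ inner products, and a pairwise tournament takes $K-1$. We determine how far the count can be lowered when each inner product may depend on the earlier ones. The classes are known, equally likely Gaussians, scaled so that variances and distances between means are at most one. Each covariance matrix has at most $M$ eigenvalues below $1/\kappa$, and each pair of classes is linearly separated by $\gamma$ standard deviations. Let $K,M\ge4$, $\kappa\ge M$ and $\gamma\ge C\sqrt{\kappa M\ln K}$, with $C$ an absolute constant. In the worst case over such classes and over the dimension, the least expected number of inner products for error probability $1/10$ is of order $\min\{K,\ M\ln K/\ln M\}$. The lower bound holds at every finite margin and allows randomization, arbitrary directions and exact arithmetic. The count can be linear in $K$ if the directions are fixed in advance or the margin is only $\sqrt\kappa$.**

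## I. Introduction

A subspace classifier sees a high-dimensional query only through inner products with stored vectors. Vaswani and Chellappa [1, Sec. IV-E] therefore compare classifiers by the number of these products. Their algorithm, PCNSA, uses the $M$ directions of least variance of each class, called its approximate null space (ANS). With $K$ classes in $L$ dimensions it takes $\min(MK,L)$ inner products, against at most $K-1$ for linear discriminant analysis. In high dimension both counts are linear in $K$.

We show that null spaces allow a logarithmic count when the classes are pairwise well separated, and we construct classes for which our count is optimal up to a constant factor. The starting point is that a very good discriminant between two classes must lie close to both of their null spaces. One projection on the ANS of a class then compares it with all the others at once.

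### A. Related Work

A knockout tournament with one discriminant per match [2], [1, Sec. VI-D] takes $K-1$ inner products. The closest theoretical result is that of Reboredo *et al.* [3]. For zero-mean Gaussian classes of rank $d$ in vanishing noise, they design at most $\min(K-1,d+1)$ fixed measurements, drawing on the class null spaces. In our setting $d$ is about $L-M$, so this bound is also linear in $K$ in high dimension.

Adaptive measurement of Gaussian mixtures by information criteria is studied in [4] and [5]. Label trees reach logarithmic depth under an assumption that *groups* of classes can be split [6]. Point location is logarithmic in the number of hyperplanes, but its cost grows with the dimension [7]. We know of no earlier dimension-free bound for our setting that is sublinear in $K$.

Several ideas below have precedents. Choosing a pivot that settles many conflicts at once recalls the protocol of Yannakakis [8]. A bound of the form $M\ln K/\ln M$ is known for learning with membership queries, where $M$ is the extended teaching dimension [9]. Comparison with a signal-free model is standard in adaptive sensing [10]. Our lower bound must also handle exact measurements, in which one real number can combine many subproblems at different scales. We do this with a direct-sum argument based on leverage scores.

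### B. Problem Formulation

The true class $i^*$ is uniform on $\{1,\dots,K\}$. Given $i^*=i$, the query $X\in\mathbb R^L$ has law $\mathcal N(\mu_i,\Sigma_i)$, with known parameters and $\Sigma_i$ positive definite. Put $\sigma_i(w)=\sqrt{w^T\Sigma_iw}$. The ANS $N_i$ is the span of the $M$ trailing eigenvectors of $\Sigma_i$, or all of $\mathbb R^L$ if $L\le M$.

An *adaptive classifier* repeatedly chooses a vector $v$ and receives $v^TX$. Its choices may be random and may depend on earlier answers. It eventually names a class. Its *cost* is the expected number of inner products. Cost and error probability are averaged over $i^*$. Other arithmetic is not counted.

### C. Paper Organization

Section II gives the assumptions and the algorithm. Section III states the matching bounds, and Section IV examines what happens when the assumptions change. Section V concludes. The proofs are in the Appendix.

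## II. Sequential Null Space Analysis

### A. Assumptions

1) We have $\Sigma_i\preceq I$ and $\|\mu_i-\mu_j\|\le1$ for all $i,j$. Each $\Sigma_i$ has at most $M$ eigenvalues below $1/\kappa$, where $\kappa\ge1$.
2) For each $i\ne j$ there is a vector $w_{ij}=-w_{ji}$ with
$$w_{ij}^T(\mu_i-\mu_j)=1,\qquad \sigma_i(w_{ij})\le1/\gamma,\qquad\sigma_j(w_{ij})\le1/\gamma.$$

The comparison in [1, Sec. IV-B] takes the distance between means equal to the largest standard deviation. With that scaling, the ANS threshold of [1] corresponds to $\kappa=10^4$.

For $\gamma\gg\sqrt\kappa$, Assumption 2 is a $K$-class version of Case 1 of that comparison, in which two classes share a separating direction of small variance. Here the direction may differ from pair to pair, and the means may be arbitrarily close. The assumption is stronger than PCNSA itself needs. Section IV shows that it cannot be dropped.

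### B. Pairwise Statistics

Let $u_{ij}$ be the orthogonal projection of $w_{ij}$ on $N_i$, and define
$$Z_{ij}=u_{ij}^T(X-\mu_j).$$
One inner product gives one $Z_{ij}$. Projecting $X$ on $N_i$ gives $Z_{ij}$ for every $j$. We will see that, under class $l$, all members of
$$\mathcal Y_l=\{Z_{il}:i\ne l\}\ \cup\ \{Z_{ij}+Z_{ji}-1:i<j\}$$
are small. There are at most $K^2$ of them.

Under each class, $X$ remains Gaussian given the answers received so far. Write
$$\|Y\|_l=\big(E_l[Y^2\mid\text{answers so far}]\big)^{1/2},$$
where $E_l$ denotes expectation under class $l$.

### C. Algorithm

Fix $A\ge50$ and $0<\delta\le1/2$, and put
$$\rho=\sqrt\kappa/\gamma,\qquad r=6\rho\sqrt{\ln(2K^4/\delta)}.$$
Initially every class is *live*.

1) **Discard Classes:** Permanently discard each class $l$ for which $\|Y\|_l>r$ for some $Y\in\mathcal Y_l$. If one class is live, output it. If none is, output any class.
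2) **Update the Posterior:** Let $\pi$ be the posterior distribution, restricted to the live classes and normalized. For live $i\ne j$, put
$$D_{ij}=\{l\text{ live}:\|Z_{ij}\|_l\le Ar\},\qquad D'_{ij}=\{l\text{ live}:\|Z_{ij}\|_l<1/3\}.$$
3) **Measure One Direction:** If some live pair has $\pi(D_{ij})\ge1/A$ and $\pi(D'_{ij})\le1/2$, measure $Z_{ij}$ and return to step 1.
4) **Measure One Null Space:** Otherwise let $J_i$ be the set of live $j\ne i$ with $\pi(D_{ij})<1/A$. Choose a live *pivot* $i$ maximizing $\pi(J_i)+\pi_i$. Measure the projection of $X$ on $N_i$ and return to step 1.

Step 3 is cheap and separates two sizable groups of classes. When it is unavailable, many classes predict an outcome that few others predict, and this makes step 4 highly informative.

Every statistic used is an affine function of the $MK$ PCNSA features. After precomputation, the arithmetic other than the inner products is therefore polynomial in $K$ and $M$ and independent of $L$. We do not claim that it is sublinear in $K$.

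## III. Number of Inner Products

### A. Upper Bound

*Theorem 1:* Let $K\ge2$ and $M\ge1$, and let Assumptions 1 and 2 hold with
$$\gamma\ge288A\sqrt{\kappa\ln(2K^4/\delta)}.\tag{1}$$
Then the algorithm has error probability at most $\delta$ under every class, and its cost is at most
$$5M+\max\Big\{8A,\ \frac{16M}{\ln A}\Big\}\ln K.\tag{2}$$

*Proof:* See Appendix.

With $A=50$, a margin of order $\sqrt{\kappa\ln(K/\delta)}$ already gives cost $O(M\ln K)$. A larger margin saves a further factor of $\ln M$. The constants have not been optimized.

### B. Lower Bound

No finite margin saves more. Define
$$F(K,M)=\min\Big\{K,\ \frac{M\ln K}{\ln M}\Big\}.$$

*Theorem 2:* There is an absolute constant $c>0$ with the following property. For all $K,M\ge4$ and every finite $\gamma>0$, there are $K$ classes satisfying Assumptions 1 and 2 with $\kappa=M$ for which every adaptive classifier with error probability at most $1/10$ has cost at least $cF(K,M)$.

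*Proof:* See Appendix.

For $K\ge M$, the example contains about $\ln K/\ln M$ search problems, each of which costs order $M$ inner products. Placed side by side, they would need about $M$ null directions each. We instead link them at geometrically decreasing scales, so that all of them use the same null space.

### C. The Optimal Order

*Corollary 1:* There is an absolute constant $C$ such that the following holds for $K,M\ge4$, $\kappa\ge M$ and finite $\gamma\ge C\sqrt{\kappa M\ln K}$. In the worst case over all $L$ and all classes satisfying Assumptions 1 and 2, the least cost at error probability $1/10$ lies between $cF(K,M)$ and $CF(K,M)$.

*Proof:* Theorem 2 gives the lower bound. Since $x/\ln x$ increases for $x\ge4$, we have $F=K$ for $K\le M$ and $F=M\ln K/\ln M$ for $K\ge M$.

If $K\ge M$, apply Theorem 1 with $A=50\sqrt M$ and $\delta=1/10$. If $K\le M$, run a knockout tournament, thresholding each $w_{ij}^TX$ midway between its two means. This takes $K-1$ inner products, and the true class loses a match with probability at most $Ke^{-\gamma^2/8}\le1/10$. ∎

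## IV. Role of the Assumptions

### A. When a Linear Count Is Necessary

*Proposition 1:* Let $K\ge4$ be even, and require error probability at most $1/10$.

a) There are classes satisfying Assumption 1 with $M=\kappa=1$ on which PCNSA has arbitrarily small error, but every adaptive classifier has cost $\Omega(K)$.

b) For any $M$ and $\kappa$, there are classes satisfying both assumptions with $\gamma=\sqrt\kappa$ on which every adaptive classifier has cost $\Omega(K/\kappa)$.

c) For any finite $\gamma$, there are classes satisfying both assumptions with $M=2$ and $\kappa=1$ on which any classifier that chooses all its directions in advance has cost at least $3K/16$.

*Proof:* See Appendix.

Part a) is a $K$-class version of Case 2 in [1, Sec. IV-B]. Part b) shows that the factor $\sqrt\kappa$ in (1) is necessary. Part c) shows that adaptivity is necessary.

### B. Exactly Shared Null Directions

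The discriminants in Theorem 2 need only lie close to the null spaces. If they lie exactly in them, the dependence on $K$ disappears. This follows by adapting the certificate argument of Blum and Impagliazzo [11].

*Proposition 2:* Suppose that Assumption 2 holds with $w_{ij}\in N_i\cap N_j$ for all $i\ne j$. Then $M(M+1)/2$ adaptive inner products suffice for error probability at most $P(\chi_M^2\ge\gamma^2/4)$.

*Proof:* See Appendix.

## V. Conclusions and Future Directions

For the well-separated classes of Corollary 1, the $MK$ inner products of PCNSA can be replaced by order $\min\{K,M\ln K/\ln M\}$ adaptive ones, and in general by no fewer.

Three questions remain open. For $\kappa\ge M$ and margins of order $\sqrt{\kappa\ln K}$, our bounds differ by a factor of up to $\ln M$. We have not determined the optimal order when $\kappa$ is much smaller than $M$. We also do not know whether the quadratic count in Proposition 2 is necessary.

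## Appendix
## Proofs for Sections III and IV

*Lemma 1:* Let $Y$ be Gaussian, possibly constant, with $EY^2=s^2>0$. Then $P(|Y|\le t)\le2t/s$ for $t\ge0$, and $Ee^{Y^2/(4s^2)}\le2$.

*Proof:* Let $Y$ have mean $\mu$ and variance $\sigma^2$. For the first claim we may assume $t<s/2$ and $\sigma>0$. If $\sigma\ge0.4s$, the density is everywhere at most $1/s$. Otherwise $|\mu|>0.9s$, so $[-t,t]$ is at distance at least $0.4s$ from $\mu$. The density there is at most $1/(0.4s\sqrt{2\pi e})<1/s$.

The expectation in the second claim equals
$$\Big(1-\frac{\sigma^2}{2s^2}\Big)^{-1/2}\exp\frac{\mu^2}{4s^2-2\sigma^2}\le\sqrt2\,e^{1/4}<2.\qquad∎$$

### Proof of Theorem 1

Condition (1) says that $Ar\le1/48$.

*1) The true class stays live.* Since $N_i$ is spanned by trailing eigenvectors,
$$\|w_{ij}-u_{ij}\|^2\le\kappa\,\sigma_i(w_{ij})^2\le\rho^2.$$
Under class $j$, the variable $Z_{ij}$ therefore has mean zero and standard deviation at most $1/\gamma+\rho\le2\rho$.

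Put $R_{ij}=(w_{ij}-u_{ij})^T(X-\mu_j)$. Assumption 1 gives $E_lR_{ij}^2\le2\rho^2$ for every $l$, and Assumption 2 gives
$$Z_{ij}+Z_{ji}-1=-R_{ij}-R_{ji}.$$
Thus $E_lY^2\le9\rho^2$ for all $Y\in\mathcal Y_l$.

By Jensen's inequality, $\exp(\|Y\|_l^2/(36\rho^2))$ is at most the conditional expectation of $\exp(Y^2/(36\rho^2))$. Under class $l$, these conditional expectations form a nonnegative martingale whose mean is at most $2$, by Lemma 1. The maximal inequality and a union bound show that the true class is ever discarded with probability at most
$$2K^2e^{-r^2/(36\rho^2)}=\delta/K^2.\tag{3}$$

*2) The algorithm terminates.* For a live class $l$ and any $i\ne j$, the triangle inequality gives
$$\|Z_{ij}\|_l+\|Z_{ji}\|_l\ge1-r.\tag{4}$$
Suppose that a pivot $i$ stays live after its null space is measured. Then $\|Z_{ji}\|_i\le r$, so the now known value $Z_{ij}$ satisfies $|Z_{ij}|\ge1-2r>r$. Hence every $j\ne i$ is discarded. It follows that each class is a pivot at most once.

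Once $Z_{ij}$ is known, $\|Z_{ij}\|_l$ does not depend on $l$, and the ordered pair $(i,j)$ cannot qualify in step 3 again. The algorithm therefore stops within $K^2+KM$ inner products. By (3), its error probability is at most $\delta$.

*3) Information gained in a round.* Fix the history. Let $P_l$ be the law of the next round's answers under class $l$, and put
$$\bar P=\sum_l\pi_lP_l,\qquad \mathcal I=\sum_l\pi_l\,\mathrm{KL}(P_l\|\bar P).$$

In step 3, consider the event $B=\{|Z_{ij}|\le2Ar\}$. For $l\in D_{ij}$, Markov's inequality gives $P_l(B)\ge3/4$. For live $l\notin D'_{ij}$, Lemma 1 gives $P_l(B)\le12Ar\le1/4$. Each of these two groups has mass at least $1/A$. Throughout at least one of them, $|P_l(B)-\bar P(B)|\ge1/4$. Pinsker's inequality yields
$$\mathcal I\ge1/(8A).\tag{5}$$

In step 4, note that $D'_{ij}$ and $D'_{ji}$ are disjoint by (4), so one of them has mass at most $1/2$. Since step 3 was unavailable, every live pair has $j\in J_i$ or $i\in J_j$. Consequently
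$$\sum_i\pi_i\big(\pi(J_i)+\pi_i\big)\ge\sum_{i<j}\pi_i\pi_j+\sum_i\pi_i^2\ge\frac12,$$
and the pivot satisfies $\pi(J_i)+\pi_i\ge1/2$. Call the round *heavy* if $\pi_i>1/4$. If it is not heavy, then $\pi(J_i)\ge1/4$.

For $j\in J_i$, let $B_j=\{|Z_{ij}|\le2r\}$. Since $j$ is live, $P_j(B_j)\ge3/4$. By Lemma 1, each live $l\notin D_{ij}$ has $P_l(B_j)\le4/A$, and so $\bar P(B_j)\le5/A$. By data processing and $A\ge50$,
$$\mathrm{KL}(P_j\|\bar P)\ge\tfrac34\ln(A/5)-\ln2\ge\tfrac14\ln A.$$
A pivot round that is not heavy therefore has
$$\mathcal I\ge(\ln A)/16.\tag{6}$$

*4) Total cost.* Let $\Psi=\ln(1/\pi_{i^*})$ while $i^*$ is live, and $\Psi=0$ afterward. Initially $\Psi=\ln K$, and $\Psi$ is never negative.

Given the history and the event that $i^*$ is live, $i^*$ has law $\pi$. The Bayes update then lowers $\Psi$ by $\mathcal I$ in expectation, and discarding classes cannot raise it. Hence the expected sum of $\mathcal I$ over the rounds begun with $i^*$ live is at most $\ln K$. By (5) and (6), those rounds that are not heavy cost at most $\max\{8A,16M/\ln A\}\ln K$.

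A heavy round begun with $i^*$ live has $i^*$ as its pivot with conditional probability above $1/4$. That can happen only once, so the expected number of such rounds is at most four. They cost at most $4M$.

By (3), the rounds after $i^*$ is discarded cost at most $(\delta/K^2)(K^2+KM)\le M$. Adding the three contributions gives (2). ∎

### A Direct-Sum Lemma

*Lemma 2:* Let $b\ge4$, and let $S(1),\dots,S(b)$ be subsets of a finite set $\Omega$, with no element in more than two of them. Let $a_1,\dots,a_T$ be independent and uniform on $\{1,\dots,b\}$, and let $G$ be side information independent of them.

The vector $X$ has blocks $X^1,\dots,X^T\in\mathbb R^\Omega$. On the *planted* coordinates $S(a_t)$, block $t$ equals a vector $h^t(G,a_t)$. All other coordinates are standard normal, independent of each other and of $G$ and the labels. Assume that $P(\|h^t\|>3)\le1/50$ for each $t$.

Then any adaptive classifier that is told $G$ and finds $(a_1,\dots,a_T)$ with probability at least $4/5$ has cost at least $\beta bT/15$, where $\beta=5\cdot10^{-6}$.

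*Proof:* Include the classifier's random seed in $G$. We may assume that its directions are linearly independent, so that their number $n$ is bounded.

*1) Dividing the cost among blocks.* Let $V_k$ be the span of the first $k$ directions. For a set $J$ of coordinates and $p\in J$, define the leverage
$$\ell_p(k,J)=\max_{v\in V_k}\frac{v_p^2}{\|v_J\|^2},\qquad\text{with }0/0=0.$$
This is the $p$th diagonal entry of the orthogonal projection on $\{v_J:v\in V_k\}$, so its sum over $p\in J$ is at most $k$. It does not decrease when $k$ grows or when other coordinates are removed from $J$.

Let $J^*$ be the set of all unplanted coordinates. Let $n_t$ be the sum of $\ell_p(n,J^*)$ over the unplanted coordinates of block $t$. Then $\sum_tn_t\le n$, and it suffices to prove that
$$P(n_t\ge\beta b/3)\ge1/5\quad\text{for each }t.\tag{7}$$

*2) An interrupted run.* Fix $t$, and let $J$ be the union of $J^*$ and block $t$. This set does not depend on $a_t$. Let $e_k$ be the sum of $\ell_p(k,J)$ over block $t$, and let $o_k(a)$ be the sum over its subset $S(a)$. Then
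$$\sum_ao_k(a)\le2e_k,\qquad n_t\ge e_k-o_k(a_t)\quad(k\le n).\tag{8}$$

Interrupt the classifier the first time it chooses a direction, say the $\tau$th, with $e_\tau>\beta b$. Do not supply that answer. The *record* consists of $G$, the labels other than $a_t$, and the $\nu$ answers received before the classifier stops or is interrupted. Thus $e_\nu\le\beta b$.

Let $\mathcal E$ be the event that one of the following occurs:

- the classifier stops uninterrupted and gets $a_t$ wrong;
- it is interrupted and $o_\tau(a_t)\le2e_\tau/3$.

This event is determined by the record and $a_t$. By (8), on $\mathcal E$ the full run either errs or has $n_t\ge\beta b/3$. So (7) will follow from $P(\mathcal E)\ge2/5$.

Let $P_0$ be the model in which $a_t$ is still drawn but block $t$ is entirely standard normal. Under $P_0$ the record is independent of $a_t$. By (8), at most two labels have $o_\tau(a)>2e_\tau/3$. Therefore
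$$P_0(\mathcal E)\ge1-2/b\ge1/2.$$

*3) Change of measure.* Given $G$ and the other labels, the coordinates outside $J$ are known. Restrict the answered directions to $J$ and apply Gram–Schmidt, omitting dependent ones. The answers are then equivalent to values $y_k=q_k^TX_J$, where the $q_k$ are orthonormal and each is determined by the earlier answers. Under $P_0$, each $y_k$ is standard normal given the past.

With $S=S(a_t)$ in block $t$ and $h=h^t(G,a_t)$, put
$$g=\sum_ky_k(q_k)_S,\qquad H=\sum_k(q_k)_S(q_k)_S^T.$$
The first sum is a martingale stopped after boundedly many steps, and $\operatorname{tr}H=o_\nu(a_t)$. By (8),
$$E_0\|g\|^2=E_0\operatorname{tr}H\le2\beta.$$
Markov's inequality shows that the event
$$\mathcal G=\{\operatorname{tr}H\le0.0009,\ \ \|g\|\le0.03,\ \ \|h\|\le3\}$$
has $P_0(\mathcal G)\ge1-4\beta/0.0009-1/50>0.95$.

Given $G$ and all labels, the true model is $P_0$ conditioned on $X_S=h$. For a fixed list of directions, the law of $X_S$ under $P_0$ given the answers is $\mathcal N(g,I-H)$. When $\operatorname{tr}H<1$, Bayes' rule therefore gives the likelihood ratio of the answers as
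$$\det(I-H)^{-1/2}\exp\Big(\tfrac12\|h\|^2-\tfrac12(h-g)^T(I-H)^{-1}(h-g)\Big).\tag{9}$$
The density of adaptively obtained answers is the product of the same successive conditional densities, which are nondegenerate when $\operatorname{tr}H<1$. So (9) also applies to the record.

On $\mathcal G$, the ratio (9) is at least
$$\exp\Big(\tfrac12\big(9-3.03^2/0.9991\big)\Big)>0.9.$$
Hence $P(\mathcal E)\ge0.9\,P_0(\mathcal E\cap\mathcal G)\ge0.9\cdot0.45>2/5$. ∎

### Proof of Theorem 2

*1) Construction.* Let $b$ be the largest even integer not exceeding $\min(K,M)$. Put $m=b-1$ and $T=\lfloor\ln K/\ln b\rfloor$. Then $b\ge4$, $T\ge1$ and $bT\ge\frac38F(K,M)$.

Let $\Omega$ be the edge set of the complete graph on $b$ vertices. Since $b$ is even, the round-robin schedule splits $\Omega$ into $m$ perfect matchings. Let $f(a,k)$ be the edge of matching $k$ at vertex $a$. Choose signs $s(a,k)\in\{\pm1\}$ that are opposite at the two ends of every edge.

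Let $0<\eta\le1/2$, and let $\theta\in\mathbb R^T$ be the unit vector proportional to $(\eta,\eta^2,\dots,\eta^T)$. Put $\epsilon=\eta\theta_T$ and $\zeta=1/(4\sqrt{mT})$. Let $G_1,\dots,G_m$ be independent vectors with
$$G_k=(G_k^1,\dots,G_k^T)\sim\mathcal N\Big(0,\ \frac{I-(1-\epsilon^2)\theta\theta^T}{m}\Big).$$

Name the classes by distinct pairs $(z,\mathbf a)$, with $z\in\{0,\dots,K-1\}$ and $\mathbf a\in\{1,\dots,b\}^T$, so that every $\mathbf a$ occurs for each $z<\lfloor K/b^T\rfloor$. These *complete copies* contain more than half of the classes.

A query consists of a scalar $X^0$ and blocks $X^1,\dots,X^T\in\mathbb R^\Omega$. In class $(z,\mathbf a)$,
$$X^t_{f(a_t,k)}=G_k^t+\zeta s(a_t,k)\qquad(1\le t\le T,\ 1\le k\le m).$$
The remaining block coordinates are standard normal, and $X^0\sim\mathcal N(z/(2K),\eta^2)$. These are independent of each other and of the $G_k$.

*2) Assumption 1.* Each covariance matrix has one eigenvalue $\eta^2$ and $m$ eigenvalues $\epsilon^2/m$. All the others equal $1/m$ or $1$. Thus at most $b\le M$ eigenvalues lie below $1/M$.

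The block part of each mean has norm $1/4$, and the means of $X^0$ differ by at most $1/2$. All distances between means are therefore at most one.

*3) Assumption 2.* Classes with different $z$ are separated by $X^0$ with margin at least $1/(2K\eta)$.

Otherwise let $t$ be the first position at which their labels $\mathbf a,\mathbf a'$ differ, and let $k$ be the matching that contains the edge $\{a_t,a_t'\}$. Then $f(a_u,k)=f(a_u',k)$ for all $u\le t$. Consider the statistic
$$\sum_{u\le t}\theta_uX^u_{f(a_u,k)}.$$
Its means under the two classes differ by $2\zeta\theta_t$. Under both classes its random part is
$$\theta^TG_k-\sum_{u>t}\theta_uG_k^u,$$
whose standard deviation is at most $\epsilon+2\eta\theta_t\le3\eta\theta_t$. The margin is thus at least $2\zeta/(3\eta)$. For sufficiently small $\eta$, both margins exceed $\gamma$.

*4) Cost.* Condition on the true class lying in a complete copy. The error probability is then at most $1/5$, and $\mathbf a$ is uniform and independent of $G=(z,X^0,G_1,\dots,G_m)$. Let $S(a)$ be the set of edges at vertex $a$. Each edge lies in exactly two of these sets.

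The planted vector satisfies $\|h^t\|\le\|(G_k^t)_{k\le m}\|+1/4$. The $m\ge3$ variables $G^t_k$ are independent, with variance at most $1/m$. By Chebyshev's inequality,
$$P(\|h^t\|>3)\le P(\chi_m^2>7.5m)\le\frac{2}{6.5^2\,m}<\frac1{50}.$$
Lemma 2 gives conditional cost at least $\beta bT/15$. The unconditional cost is at least half of this, and hence at least $\beta F(K,M)/80$. ∎

### Proof of Proposition 1

a) In class $i$, let the $K$ coordinates be independent and centered, with variance $\epsilon^2<1$ in coordinate $i$ and variance one elsewhere. PCNSA selects the coordinate of least magnitude, and its error tends to zero with $\epsilon$. Apply Lemma 2 with $T=1$, $b=K$, $S(i)=\{i\}$ and $h=G\sim\mathcal N(0,\epsilon^2)$.

b) This is a standard argument of the kind used in [10]. Take orthogonal means of norm $1/\sqrt2$ and common covariance $I/\kappa$. The margin is $\sqrt\kappa$.

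Stop a classifier of cost $\bar n$ after at most $4\bar n$ inner products, which we may take to be orthonormal. By Markov's inequality it still succeeds with probability at least $0.65$. Let $P_0$ be the law of its answers when $X\sim\mathcal N(0,I/\kappa)$, and $P_i$ their law under class $i$. The chain rule and Bessel's inequality give
$$\frac1K\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{\kappa\bar n}{K}.$$
By Pinsker's inequality, $0.65\le1/K+\sqrt{\kappa\bar n/(2K)}$. Hence $\bar n\ge0.32K/\kappa$.

c) Index the classes by $(p,s)$, with $1\le p\le K/2$ and $s=\pm1$. Take independent coordinates $X_0,\dots,X_{K/2}$, with $X_0\sim\mathcal N(p/K,\epsilon^2)$, $X_p\sim\mathcal N(s/4,\epsilon^2)$ and the others standard normal. Both assumptions hold for small $\epsilon$.

Fix $n$ directions, and reveal $p$ and $X_0$. The remaining data are equivalent to $Q(X_1,\dots,X_{K/2})^T$, where $Q$ is a fixed orthogonal projection of rank at most $n$. All but at most $2n$ values of $p$ have $Q_{pp}\le1/2$. For these values, the squared Mahalanobis distance between the two signs is
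$$\frac{Q_{pp}}{4\,(1-(1-\epsilon^2)Q_{pp})}\le\frac14,$$
so the sign is misjudged with probability above $0.4$. The total error is at least $0.4(1-4n/K)$, which forces $n\ge3K/16$. The error bound is linear in $n$, so averaging covers randomly chosen directions. ∎

### Proof of Proposition 2

Let $V$ be the span of the measured directions. Call class $i$ live if $|v^T(X-\mu_i)|<\gamma\sigma_i(v)/2$ for all nonzero $v\in V\cap N_i$. Outside an event of probability at most $P(\chi_M^2\ge\gamma^2/4)$, the true class satisfies this inequality on its whole ANS and is always live.

If $i$ and $j$ are both live, then $w_{ij}\notin V$. Otherwise we would have
$$1=w_{ij}^T(X-\mu_j)-w_{ij}^T(X-\mu_i)<1.$$

While at least two classes are live, choose one of them, $i$, and extend $V$ to contain $N_i$. For every other live $j$, the vector $w_{ij}\in N_i\cap N_j$ enters $V$. After $k$ rounds, every live class $l$ therefore has $\dim(V\cap N_l)\ge k$. There are at most $M$ rounds, and round $k+1$ takes at most $M-k$ inner products. The total is at most $M(M+1)/2$, after which we output the live class, if there is one. ∎
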